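# The price of sparse decisions in regularized online exponentially concave optimization

Claude

*Autonomous unpublished manuscript*

**Keywords:** Online learning; Exponential concavity; Regularization; Sparsity; Minimax regret

## Abstract

Regularization is used in online learning largely to obtain sparse decisions, yet logarithmic regret bounds do not control the number of nonzero coordinates. We study a randomized learner that must play $k$-sparse decisions and competes for $T$ rounds with the $s$-sparse points of a convex subset of the unit $\ell_1$ ball in $\mathbb R^d$, where $k\ge s$. For the online lasso on this ball, with bounded data and regularization weight at most $1/16$, we prove that the minimax regret is

$$\Theta\left(s\ln(dT)+\Big(2-\frac ks\Big)_+\min\left\{\sqrt{T\ln d},\ \Big(\frac{s^2T\ln^2d}{k-s}\Big)^{1/3}\right\}\right),$$

provided that $d$ exceeds a fixed power of $2s$ and $T\ge2s^2\ln d$. The upper bound holds for all smooth Lipschitz exp-concave losses with $\ell_1$ regularization. In the worst case over convex domains, convex regularizers and Lipschitz exp-concave losses, and in the same range of $d$ and $T$, the second term becomes $\sqrt{(2s-k)_+T\ln d}$. In both settings, one algorithm attains the rate for all $s\le k$ simultaneously, up to logarithmic factors. The results are information-theoretic: our algorithms observe whole loss functions and take time exponential in the sparsity.

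## 1. Introduction

In regularized online optimization, a learner picks a decision $\mathbf x_t$ from a convex set $\mathcal K\subseteq\mathbb R^d$ in each round $t\in[T]$ and pays

$$F_t(\mathbf x_t)=f_t(\mathbf x_t)+r(\mathbf x_t).\tag{1}$$

The loss $f_t$ comes from an adversary, and the convex regularizer $r$ is known. Yang et al. [1] show that their proximal online Newton step (ProxONS) has regret $O(d\log T)$ for exponentially concave (exp-concave) losses and any $r$. Their motivation for treating $r$ separately is that $\ell_1$ regularization should produce sparse decisions. Their evidence for sparsity is experimental, and they leave its improvement to future work.

This raises a question about all algorithms: *how sparse can the decisions be without losing logarithmic regret, and what does further sparsity cost?* We require $\|\mathbf x_t\|_0\le k$ in every round. Such a learner cannot in general compete with denser points, so for $s\le k$ we measure

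$$R_T(s)=\sum_{t=1}^TF_t(\mathbf x_t)-\inf_{\mathbf u\in\mathcal K,\ \|\mathbf u\|_0\le s}\ \sum_{t=1}^TF_t(\mathbf u).\tag{2}$$

The learner may randomize. The loss $f_t$ may depend on earlier decisions but not on the current random draw, and it is revealed after the round.

Existing methods give two bounds. Exponential weights over a net has regret $O(\sqrt{sT\ln(dT)})$ with $k=s$. For $r=0$, averaging two sampled experts [9] gives $O(s\ln(dT))$ with $k=2s$. To our knowledge, no $o(\sqrt T)$ bound was known for any $k<2s$.

In this paper, we determine the trade-off for every $k$. It depends on the number $m=k-s$ of spare coordinates and on the deficit $j=(2s-k)_+$. Define

$$\Gamma_s(L)=\frac js\min\left\{\sqrt{TL},\ \Big(\frac{s^2TL^2}{m}\Big)^{1/3}\right\},\qquad\Psi_s(L)=\sqrt{jTL},\tag{3}$$

where the second entry of the minimum is $+\infty$ if $m=0$. For Lipschitz exp-concave losses on a subset of the unit $\ell_1$ ball, we prove the following.

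- **Smooth losses with $\ell_1$ regularization on the whole ball.** Expected regret $O(s\ln(dT)+\Gamma_s(\ln d))$ is attainable. Squared losses with i.i.d. data give a matching lower bound if the weight is at most $1/16$, $d$ exceeds a fixed power of $2s$, and $T\ge2s^2\ln d$.
- **Arbitrary convex domains and regularizers.** The worst-case minimax regret is $\Theta(s\ln(dT)+\Psi_s(\ln d))$ if $d\ge16s^2$ and $T\ge2s^2\ln d$.
- **Unknown $s$.** In each setting, one algorithm attains the upper bound for all $s\le k$ at once, up to logarithmic factors.

Thus, in the first setting with $s\ge2$, one spare coordinate lowers the regret from order $\sqrt T$ to order $T^{1/3}$. The exponent then stays at $1/3$ until the budget reaches $2s$, where the regret becomes logarithmic.

The exponent has a short explanation. Moving a fraction $\gamma$ of the way from one sparse point to another gains a curvature term of order $\gamma$, which supports a learning rate of order $\gamma$. Rounding the move to the spare coordinates costs only order $\gamma^2$. Balancing $1/\gamma$ with $T\gamma^2$ gives $T^{1/3}$.

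The sharp dependence on $s$, $k$ and $d$ needs two more ideas. The algorithm groups supports that share $j$ coordinates, so the slow learning rate applies to an entropy of only $j\ln d$. The lower bound constructs $d^{\Omega(j)}$ sparse regressors between which no $k$-sparse vector can interpolate.

**Organization.** Section 2 reviews related work. Section 3 presents the algorithm, the regret bounds and an application to stochastic optimization. Section 4 contains the proofs, and Section 5 concludes.

**Notation.** Vectors are bold, and $\mathbf 1$ is the all-ones vector. The number of nonzero coordinates of $\mathbf x$ is $\|\mathbf x\|_0$, and $\mathbf x$ is $k$-sparse if $\|\mathbf x\|_0\le k$. The unit $\ell_1$ ball is $\mathcal B$. We assume that $1\le s\le k\le d$, that $d\ge2$, and that $\mathcal K$ contains an $s$-sparse point. Constants in upper bounds depend only on the loss parameters $\alpha,G,H$ of Section 3.2. Constants in lower bounds and their proofs are absolute.

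## 2. Related work

### 2.1. Regularized and sparse online optimization

Forward-backward splitting [2], regularized dual averaging [3] and truncated gradient [4] encourage sparsity by thresholding. The online Newton step [5] has been extended to composite losses by Uziel and El-Yaniv [6] and by Yang et al. [1]. These methods do not enforce a support budget. Sparsity regret bounds [7,8] improve when the comparator is sparse, but they allow dense decisions.

The closest work is by Saad and Blanchard [9]. For finitely many experts and bounded exp-concave losses, they obtain constant regret by playing the midpoint of two independent draws from exponential weights. Applied to a net, this gives our upper bound for $k\ge2s$ and $r=0$, and our algorithm builds on their idea. When $k<2s$, the midpoint is generally infeasible.

Foster et al. [10] study online sparse linear regression, where the learner also observes only a few features. They obtain $\tilde O(\sqrt T)$ regret with two spare features, and Cao et al. [11] prove an $\Omega(\sqrt T)$ lower bound for linear predictors under limited observation. Our learner sees all the data, so our bounds isolate the cost of the decision budget.

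### 2.2. Sparse stochastic optimization

Selecting one of finitely many predictors has worst-case excess risk of order $T^{-1/2}$ under squared loss [12]. Audibert's star estimator [13] mixes two predictors and attains order $1/T$. For sparse predictors, our results describe the range between these two cases. Random sparsification in the style of Maurey approximates any point of $\mathcal B$ by a $k$-sparse point at a cost $O(1/k)$ for smooth losses [14]. For fixed $k$, that cost does not vanish as $T$ grows.

## 3. Main results

We first describe the algorithm, and then state its guarantees and the lower bounds.

### 3.1. Sparse pairwise mixing

Let $\beta=\min\{\alpha,1/(2G)\}$. The algorithm has three ingredients.

**A net.** Partition $\mathcal K$ into cells according to the support of $\mathbf x$ and the integers $\lfloor dTx_i\rfloor$, $i\in[d]$. From each cell, choose a point at which $r$ is within $1/T$ of its infimum over the cell. These are the *net points*.

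**Mixers.** A mixer turns $\mathbf u,\mathbf v\in\mathcal K$ into a random $k$-sparse point $\mathbf x\in\mathcal K$ without looking at the loss. It has parameters $(\theta,c)$ if, for every admissible loss $f$ and $F=f+r$,

$$\mathbb EF(\mathbf x)\le\frac{F(\mathbf u)+F(\mathbf v)}2-\theta\big(f(\mathbf u)-f(\mathbf v)\big)^2+c.\tag{4}$$

Some mixers *round* a vector to $n$ coordinates, using a form of pivotal sampling [15]. While more than $n$ entries are nonzero, take the two smallest nonzero magnitudes $a_1,a_2$. Replace them by $(a_1+a_2,0)$ with probability $a_1/(a_1+a_2)$ and by $(0,a_1+a_2)$ otherwise, keeping the signs.

We use four mixers. M0 requires that the union of the two supports has size at most $k$. The others take $s$-sparse inputs, where $s\le k<2s$, and a parameter $\gamma\in(0,1/2]$.

- **M0.** Return $(\mathbf u+\mathbf v)/2$.
- **M1.** Return $\mathbf u$ or $\mathbf v$ with equal probability.
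- **M2.** With probability $2\gamma$, return $(\mathbf u+\mathbf v)/2$ rounded to $k$ coordinates. Otherwise apply M1.
- **M3** (for $m\ge1$). Swap $\mathbf u$ and $\mathbf v$ with probability $1/2$. Round $\gamma\mathbf v$ to $m$ coordinates and add $(1-\gamma)\mathbf u$.

Table 1 lists their parameters, which Lemma 2 verifies. A mixer is *tuned to $L$* if $\gamma=\min\{1/2,\gamma_L\}$.

**Table 1.** Mixer parameters. M2 and M3 need Assumption 2.

| Mixer | $\theta$ | $c$ | $\gamma_L$ |
|---|---|---|---|
| M0 | $\beta/24$ | $0$ | not used |
| M1 | $\beta\gamma/12$ | $\gamma/(12\beta)$ | $\sqrt{jL/T}$ |
| M2 | $\beta\gamma/12$ | $2H\gamma j/s^2$ | $s\sqrt{L/T}$ |
| M3 | $\beta\gamma/12$ | $2H\gamma^2j/(ms)$ | $(msL/T)^{1/3}$ |

**A tree.** Take a finite rooted tree with at most $h$ internal nodes on each path from the root. Each leaf $z$ carries a $k$-sparse net point $\mathbf u_z$. Each internal node $\nu$ has a prior $\pi_\nu$ on its children and at most one child marked *free*. It also has a mixer with parameters $(\theta_\nu,c_\nu)$ that applies to any two points carried below it.

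Put $\eta_\nu=\theta_\nu/h$. The *surcharge* of a leaf is $\chi(z)=\frac2h\sum_\nu c_\nu$, summed over the nodes that the path to $z$ leaves through a non-free child. For a vector $\ell$ of leaf scores, define

$$\Phi_z(\ell)=\ell(z),\qquad\Phi_\nu(\ell)=-\frac1{\eta_\nu}\ln\sum_{\mu\text{ child of }\nu}\pi_\nu(\mu)e^{-\eta_\nu\Phi_\mu(\ell)}.\tag{5}$$

A *walk* moves from $\nu$ to a child $\mu$ with probability proportional to $\pi_\nu(\mu)e^{-\eta_\nu\Phi_\mu(\ell)}$, until it reaches a leaf.

> **Algorithm 1** Sparse Pairwise Mixing
>
> For $t=1,\dots,T$:
>
> 1. Set $\ell_t(z)=\sum_{i<t}f_i(\mathbf u_z)+t\,(r(\mathbf u_z)+\chi(z))$.
> 2. Walk from the root with scores $\ell_t$, reaching a point $\mathbf u$.
> 3. Select at most one internal node of this walk, each with probability $1/h$. If none is selected, play $\mathbf u$.
> 4. If $\nu$ is selected, walk again from $\nu$, reaching a point $\mathbf v$. If both walks use the same child of $\nu$, play $\mathbf u$. Otherwise play the output of the mixer of $\nu$ on $(\mathbf u,\mathbf v)$.

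A *fan* over a set of net points is a node whose children are leaves carrying these points. Its prior is proportional to $(6d^2T)^{-\|\mathbf u\|_0}$, and its mixer is M0. We use two trees built from fans.

*The tree $\mathcal T_s$, for known $s$.* If $k\ge2s$, it is the fan over all $s$-sparse net points. If $k<2s$, its root has a uniform prior over one child for each $J\subseteq[d]$ with $|J|=j$. That child is the fan over the net points with $|\operatorname{supp}(\mathbf u)\cup J|\le s$. Two such points use at most $j+2(s-j)=k$ coordinates together, so M0 applies.

In general the root uses M1. Under Assumption 2 it uses M2 or M3, according to whether the first or second entry attains the minimum in (3). The mixer is tuned to $L=\ln d$. No child is free, and we take $h=2$.

*The tree $\mathcal T_*$, for unknown $s$.* Let $s_1<\dots<s_\Lambda$ be the integers in $(k/2,k]$ of the form $\lfloor k/2\rfloor+2^i$, $k-2^i$ or $k$, with $i\ge0$. Let $\nu_0$ be the fan over all $\lfloor k/2\rfloor$-sparse net points. For $i\ge1$, let $\nu_i$ be the root of $\mathcal T_{s_i}$, tuned to $L=\ln(2dT)$, with $\nu_{i-1}$ attached as a free child. The free child has prior $1-1/(2dT)$, and the other children share the rest equally. The root is $\nu_\Lambda$, and $h=\Lambda+1$.

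In both trees, we delete nodes with no points below them and renormalize the priors. This only increases the remaining prior weights.

**Remark 1.** The skewed prior follows an idea of Even-Dar et al. [16]. The surcharge makes denser comparators pay for the rounding that they cause. The trees have $(dT)^{O(s)}$ and $(dT)^{O(k)}$ leaves, respectively. Even offline sparse regression is hard to approximate [17], and we do not aim at computational efficiency.

### 3.2. Regret bounds

**Assumption 1.** The set $\mathcal K\subseteq\mathcal B$ and the function $r:\mathcal K\to\mathbb R$ are convex. Each $f_t$ is $\alpha$-exp-concave on $\mathcal K$, meaning that $e^{-\alpha f_t}$ is concave, and is $G$-Lipschitz in the $\ell_1$ norm.

**Assumption 2.** We have $\mathcal K=\mathcal B$ and $r(\mathbf x)=\lambda\|\mathbf x\|_1$ with $\lambda\ge0$. Each $f_t$ is differentiable and satisfies $f_t(\mathbf y)\le f_t(\mathbf x)+\nabla f_t(\mathbf x)^\top(\mathbf y-\mathbf x)+\frac H2\|\mathbf y-\mathbf x\|_1^2$ on $\mathcal B$.

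The *online lasso* is the case of Assumption 2 with $f_t(\mathbf x)=(\mathbf a_t^\top\mathbf x-y_t)^2$, $\|\mathbf a_t\|_\infty\le1$ and $|y_t|\le1$. It satisfies both assumptions with $\alpha=1/8$, $G=4$ and $H=2$. Logistic losses with such features are also covered.

**Theorem 1.** *Under Assumption 1, Algorithm 1 on $\mathcal T_s$ plays $k$-sparse decisions and ensures*

$$\mathbb ER_T(s)=O\big(s\ln(dT)+\Psi_s(\ln d)\big).$$

*Under Assumptions 1 and 2, the bound holds with $\Gamma_s$ in place of $\Psi_s$.*

**Theorem 2.** *Under Assumption 1, Algorithm 1 on $\mathcal T_*$ plays $k$-sparse decisions and ensures, simultaneously for all $s\le k$ for which $\mathcal K$ has an $s$-sparse point,*

$$\mathbb ER_T(s)=O\Big(\ln(2k)\,\big[s\ln(dT)+\Psi_s(\ln(dT))\big]\Big).$$

*Under Assumptions 1 and 2, the bound holds with $\Gamma_s$ in place of $\Psi_s$.*

For the matching lower bounds, we use the conditions

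$$d\ge16s^2,\qquad T\ge2s^2\ln d.\tag{6}$$

**Theorem 3.** *There is an absolute constant $c_0$ with the following property. Consider the online lasso with $0\le\lambda\le1/16$, and any algorithm with $k$-sparse decisions, which may even lie outside $\mathcal B$. Each of the following bounds holds for some distribution of i.i.d. examples.*

*(i) Suppose that (6) holds and, if $k<2s$, that $d\ge s(2s/j)^{c_0}$. Then*

$$\mathbb ER_T(s)=\Omega\big(s\ln(dT)+\Gamma_s(\ln d)\big).$$

*(ii) Suppose only that $d\ge2s$ and $T\ge s^2$. Then $\mathbb ER_T(s)=\Omega(s\ln(1+T/s^2))$. If $k<2s$, then also $\mathbb ER_T(s)=\Omega(\Gamma_s(1)/j)$.*

**Theorem 4.** *Under (6), there is a convex set $\mathcal K\subseteq\mathcal B$ such that, with $r=0$, every algorithm with $k$-sparse decisions in $\mathcal K$ has*

$$\mathbb ER_T(s)=\Omega\big(s\ln(dT)+\Psi_s(\ln d)\big)$$

*on some loss sequence satisfying Assumption 1 with $\alpha=1/8$ and $G=4$.*

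**Remark 2.** Fix $s$, $k$, any $d\ge2s$ and any $\lambda\le1/16$. By Theorems 1 and 3(ii), the minimax regret of the online lasso grows with $T$ as

$$\Theta(\sqrt T)\ \text{ if }k=s,\qquad\Theta(T^{1/3})\ \text{ if }s<k<2s,\qquad\Theta(\ln T)\ \text{ if }k\ge2s.$$

We use the stronger condition on $d$ only for the sharp dependence on the other parameters. The constant $c_0$ is large and not optimized. For $k\le1.99s$, it suffices that $d$ is a large constant times $s^2$.

### 3.3. Application to stochastic optimization

Let $F(\mathbf x)=\mathbb E_{\xi\sim P}[f(\mathbf x;\xi)]+r(\mathbf x)$, and let $\xi_1,\dots,\xi_T$ be i.i.d. samples from $P$. Averaging the iterates would destroy sparsity. We therefore run Algorithm 1 on $\mathcal T_s$ with $f_t=f(\cdot\,;\xi_t)$ and return a uniformly random iterate $\hat{\mathbf x}$. The *excess risk* of an estimator $\hat{\mathbf x}$ is $\mathbb EF(\hat{\mathbf x})$ minus the infimum of $F$ over the $s$-sparse points of $\mathcal K$.

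**Theorem 5.** *If the losses $f(\cdot\,;\xi)$ satisfy the assumptions of either part of Theorem 1, then $\hat{\mathbf x}$ is $k$-sparse and its excess risk is at most the corresponding bound divided by $T$. For the lasso with $k<2s$, under the conditions of Theorem 3(i), the minimax excess risk of $k$-sparse estimators is*

$$\Theta\left(\frac{s\ln d}T+\Big(2-\frac ks\Big)\min\left\{\sqrt{\frac{\ln d}T},\ \frac1{(k-s)^{1/3}}\Big(\frac{s\ln d}T\Big)^{2/3}\right\}\right).$$

## 4. Theoretical analysis

### 4.1. Supporting results

Under Assumption 1, each loss is $\beta$-exp-concave, and its values lie in an interval of length $2G\le1/\beta$.

**Lemma 1.** *Under Assumption 2, let $\|\mathbf x\|_1+\|\mathbf y\|_1\le1$, $\|\mathbf y\|_0\le n'$ and $1\le n\le n'$. Let $\tilde{\mathbf y}$ be $\mathbf y$ rounded to $n$ coordinates. Then $\|\tilde{\mathbf y}\|_1=\|\mathbf y\|_1$, and*

$$\mathbb Ef(\mathbf x+\tilde{\mathbf y})\le f(\mathbf x+\mathbf y)+2H\|\mathbf y\|_1^2\,(1/n-1/n').$$

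**Proof.** Each rounding step preserves the $\ell_1$ norm, and its increment has mean zero. When $i$ entries are nonzero, the expected squared $\ell_1$ norm of the increment is

$$4a_1a_2\le(a_1+a_2)^2\le4\|\mathbf y\|_1^2/i^2.$$

By smoothness, the step raises the expected loss by at most $2H\|\mathbf y\|_1^2/i^2$. Finally, $\sum_{i=n+1}^{n'}i^{-2}\le1/n-1/n'$. ∎

**Lemma 2.** *Under Assumption 1, and also Assumption 2 for M2 and M3, the mixers have the parameters in Table 1.*

**Proof.** Let $\psi(y)=\ln(1-\gamma+\gamma e^y)$. Then $\psi(0)=0$, $\psi'(0)=\gamma$, and $\psi''(y)\ge\gamma(1-\gamma)e^{-|y|}\ge\gamma/6$ on $[-1,1]$. With $y=\beta(f(\mathbf u)-f(\mathbf v))$, exp-concavity gives

$$f((1-\gamma)\mathbf u+\gamma\mathbf v)\le f(\mathbf u)-\frac{\psi(y)}\beta\le(1-\gamma)f(\mathbf u)+\gamma f(\mathbf v)-\frac{\beta\gamma}{12}\big(f(\mathbf u)-f(\mathbf v)\big)^2.\tag{7}$$

For M0, use (7) with $\gamma=1/2$ and the convexity of $r$. For M1, use $|f(\mathbf u)-f(\mathbf v)|\le1/\beta$.

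For M2, Lemma 1 shows that rounding the midpoint leaves $r$ unchanged and costs at most $2H(1/k-1/(2s))\le Hj/s^2$. Both this cost and the gain of the midpoint are multiplied by $2\gamma$.

For M3, the output is $(s+m)$-sparse and has $\ell_1$ norm at most $(1-\gamma)\|\mathbf u\|_1+\gamma\|\mathbf v\|_1$. Rounding costs at most $2H\gamma^2(1/m-1/s)=2H\gamma^2j/(ms)$. Apply (7) and average over the swap. ∎

**Lemma 3.** *Let $\mathbb E_t$ denote expectation over the learner's draws in round $t$. For every leaf $z$, Algorithm 1 ensures*

$$\sum_{t=1}^T\mathbb E_tF_t(\mathbf x_t)-\sum_{t=1}^TF_t(\mathbf u_z)\le T\chi(z)+\sum_{(\nu,\mu)}\frac h{\theta_\nu}\ln\frac1{\pi_\nu(\mu)},$$

*where the last sum runs over the edges of the path to $z$.*

**Proof.** For a random variable $Y$, let $M_\eta(Y)=-\eta^{-1}\ln\mathbb Ee^{-\eta Y}$, which is nonincreasing in $\eta$. If $Y$ lies in an interval of length $1/\eta$, then Jensen's inequality and $e^y\le1+y+y^2$ for $y\le1$ give

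$$\mathbb EY-\eta\operatorname{Var}Y\le M_\eta(Y)\le\mathbb EY.\tag{8}$$

Fix $t$, and view $f=f_t$ and $\tilde r=r+\chi$ as vectors indexed by the leaves. Let $P_\nu$ be the probability that the walk from the root visits $\nu$. Let $\bar f_\nu$ and $V_\nu$ be the mean and variance of the loss $Y_\nu$ at the end of a walk from $\nu$. Put $\Delta_\nu=\Phi_\nu(\ell_t+f)-\Phi_\nu(\ell_t)$.

By (5), $\Delta_\nu=M_{\eta_\nu}(\Delta_\mu)$, where $\mu$ is the random child of $\nu$. Since $\eta_\nu\le\beta$, induction from the leaves gives $M_\beta(Y_\nu)\le\Delta_\nu\le\bar f_\nu$. Thus every $\Delta_\nu$ lies in $[\min f,\max f]$, and (8) gives

$$0\le\bar f_\nu-\Delta_\nu\le\beta V_\nu\le\sqrt{V_\nu}.$$

Take two independent walks from $\nu$, passing through children $\mu,\mu'$ and ending at $\mathbf u,\mathbf v$. Then

$$(\Delta_\mu-\Delta_{\mu'})^2\le2\big[(\bar f_\mu-\bar f_{\mu'})^2+V_\mu+V_{\mu'}\big]=2\,\mathbb E\big[(f(\mathbf u)-f(\mathbf v))^2\mid\mu,\mu'\big].$$

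The left side vanishes when $\mu=\mu'$. Hence

$$\operatorname{Var}(\Delta_\mu)\le S_\nu:=\mathbb E\big[(f(\mathbf u)-f(\mathbf v))^2\,\mathbb I\{\mu\ne\mu'\}\big].$$

By (8), $\Delta_\nu\ge\mathbb E\Delta_\mu-\eta_\nu S_\nu$. Unrolling this from the root $o$ yields

$$\Delta_o\ge\bar f_o-\sum_\nu P_\nu\eta_\nu S_\nu.\tag{9}$$

Node $\nu$ is selected with probability $P_\nu/h$, and the two walks below it are then i.i.d. The event $\mu\ne\mu'$ is symmetric in the two walks. So, by (4), using the mixer in place of $\mathbf u$ changes the conditional expected loss by at most $-\theta_\nu S_\nu+c_\nu\Pr(\mu\ne\mu')$. Moreover, $\Pr(\mu\ne\mu')\le2\Pr(\mu\text{ is not free})$. Writing $p_t$ for the law of the first leaf and using (9), we obtain

$$\mathbb E_tF_t(\mathbf x_t)\le\bar f_o-\sum_\nu P_\nu\eta_\nu S_\nu+\langle p_t,\tilde r\rangle\le\Delta_o+\langle p_t,\tilde r\rangle.$$

The function $\Phi_o$ is concave, being a composition of nondecreasing concave functions, and its gradient at $\ell_t$ is $p_t$. Hence $\langle p_t,\tilde r\rangle\le\Phi_o(\ell_t)-\Phi_o(\ell_t-\tilde r)$, and

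$$\mathbb E_tF_t(\mathbf x_t)\le\Phi_o(\ell_t+f_t)-\Phi_o(\ell_t-\tilde r).$$

Since $\ell_{t+1}-\tilde r=\ell_t+f_t$ and $\Phi_o(0)=0$, the right sides sum to $\Phi_o(\ell_T+f_T)$. To finish, apply $\Phi_\nu\le\Phi_\mu+\eta_\nu^{-1}\ln(1/\pi_\nu(\mu))$ along the path to $z$. ∎

### 4.2. Proofs of Theorems 1 and 2

Replacing a comparator by the net point of its cell preserves its support and raises its total loss by at most $G+1$. Lemma 3 holds for every realized loss sequence, so it suffices to bound its right side for one leaf carrying each $s$-sparse net point.

At most $(3d^2T)^i$ net points have exactly $i$ nonzero entries. Thus an $s$-sparse leaf of a fan has prior at least $\frac12(6d^2T)^{-s}$, and its edge contributes $O(hs\ln(dT))$.

Let $\Pi_s$ stand for $\Psi_s$ in the general case and for $\Gamma_s$ under Assumption 2. Substituting the values of Table 1 shows that the root mixer of $\mathcal T_s$, tuned to $L$, satisfies

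$$jL/\theta+Tc=O\big(jL+\Pi_s(L)\big).\tag{10}$$

*Theorem 1.* If $k\ge2s$, only the edge of the fan contributes. If $k<2s$, extend the support of the comparator to a set of size $s$ and choose $J$ inside it. The comparator lies in the fan of $J$, whose prior is at least $d^{-j}$. Lemma 3 and (10) give the claim, because $j\le s$.

*Theorem 2.* All points below $\nu_i$ are $s_i$-sparse, so its mixer applies to them. We have $h=O(\ln(2k))$, and every tuned $\gamma$ is at least $1/(2T)$. Each free edge therefore contributes $O(h/d)$ and no surcharge. As $\Lambda\le d$, the free edges contribute $O(h)$ in total. For $s\le k/2$, the fan $\nu_0$ now gives the claim.

For $s>k/2$, let $s_i$ be the smallest level with $s_i\ge s$, and write $s=\lfloor k/2\rfloor+a$. The interval $[a,2a-1]$ contains a power of two, so $2s_i-k\le2(2a-1)\le2j$. If $m\ge1$, then $(m/2,m]$ contains a power of two, so $k-s_i\ge m/2$. Together with $s\le s_i\le2s$, these facts give $\Pi_{s_i}(L)=O(\Pi_s(L))$.

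Follow free edges to $\nu_i$, and then enter a fan of $\mathcal T_{s_i}$ that contains the comparator. This edge has $\ln(1/\pi)\le L+2j\ln d\le3jL$, and it is the only one with a surcharge. Lemma 3 and (10), applied at level $s_i$, complete the proof. ∎

### 4.3. Proof of Theorem 3

We put a prior on distributions, each with a planted $s$-sparse point $\mathbf u\in\mathcal B$. Given the distribution, $\mathbf x_t$ is independent of the $t$-th example. Therefore

$$\mathbb ER_T(s)\ge\sum_{t=1}^T\mathbb E[F(\mathbf x_t)-F(\mathbf u)],\tag{11}$$

and a bound on average over the prior holds for some distribution.

We use three standard facts.

- A random sign with mean $y$ has Kullback–Leibler divergence at most $y^2$ from a fair sign.
- If all candidate laws have divergence at most $D$ from one reference law, then $T$ examples carry mutual information $\mathcal I\le TD$ about the parameter.
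- (Fano's inequality.) For a parameter uniform on $M$ values, any estimator with error probability $P_e$ satisfies $\ln M-\mathcal I\le h_2(P_e)+P_e\ln M$, where $h_2$ is the binary entropy in nats.

Steps 1–4 assume $k<2s$ and produce the term $\Gamma_s$. Step 5 produces the logarithmic term.

**Step 1: a code.** Let $b=2^{10}$ and $\kappa=2^{-22}$. For $n\le s$, an *$(n,q)$-design* splits each column of an $s\times q$ array into $n$ *groups* of cells, with sizes in $[s/(2n),2s/n]$. There are $N=nq$ groups. The design also has a family of *checks*, each a set of $b$ groups, and a code $\mathcal C\subseteq\{\pm1\}^N$ with coordinates indexed by groups. We require:

- **(D1)** Every set of at least $j/2$ rows meets all but at most $\kappa N$ groups.
- **(D2)** Each group lies in at most 16 checks. Every set $U$ of at most $\kappa N$ groups meets at least $12|U|$ checks.
- **(D3)** We have $|\mathcal C|\ge2^{N/2}$, and distinct codewords differ in more than $\kappa N$ places. For each check $A$, the sum $\Sigma_A=\sum_{g\in A}w_g$ is the same for all $\mathbf w\in\mathcal C$.

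This combines expander codes [19] with symbol redistribution as in [20]. It plays the role of a locally dense code [18] over the reals. A $(1,1)$-design always exists: take no checks and $\mathcal C=\{\pm1\}$.

**Lemma 4.** *Under the conditions of Theorem 3(i), there is an $(n,q)$-design with $n\ge\kappa j/16$, $q\ge\frac14\log_2d$ and $s2^q\le d$.*

**Proof.** Set $q=b\lfloor\log_2(d/s)/b\rfloor$ and $n=\max\{1,\lfloor\kappa j/8\rfloor\}$. For large $c_0$, we have $q\ge\frac12\log_2(d/s)\ge\frac14\log_2d$ and $q>8\kappa^{-1}\ln(2es/j)$.

Property (D1) is trivial if $n=1$. Otherwise, split the columns independently and uniformly at random into groups of size $\lfloor s/n\rfloor$ or $\lceil s/n\rceil$. A fixed set of $\lceil j/2\rceil$ rows avoids a fixed set $U$ of more than $\kappa N$ groups with probability at most $e^{-j|U|/(4n)}\le e^{-\kappa jq/4}$. There are at most $(2es/j)^j2^{nq}<e^{\kappa jq/4}$ such pairs of sets. Hence some outcome satisfies (D1).

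For (D2), take 16 independent uniform partitions of the groups into checks of size $b$. Fix $U$ with $|U|=u\le\kappa N$, and reveal its $16u$ memberships one at a time. Each falls into an already met check with conditional probability at most $2bu/N$. Failure requires more than $4u$ such events. So some set of size $u$ fails with probability at most

$$(eN/u)^u\,2^{16u}\,(2bu/N)^{4u}\le(e\,2^{60}\kappa^3)^u\le16^{-u}.$$

These probabilities sum to less than one.

There are $N/64$ checks, and the sum of a sign vector over a check takes at most $2^{11}$ values. Hence at least $2^{N-11N/64}\ge2^{N/2}$ sign vectors share all their check sums. Let $\mathcal C$ consist of them. If two of them differed exactly on a nonempty set $U$ with $|U|\le\kappa N$, then by (D2) some check would contain exactly one element of $U$. Their sums over that check would differ, which is a contradiction. ∎

**Step 2: the distributions.** Fix a design with $s2^q\le d$. Index $s2^q$ of the coordinates by pairs $(i,\sigma)\in[s]\times\{\pm1\}^q$. For $\mathbf x\in\mathbb R^d$, define row masses and an $s\times q$ array by

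$$\omega_i=s\sum_\sigma x_{i,\sigma},\qquad W_{il}=s\sum_\sigma x_{i,\sigma}\sigma_l.$$

If every row of a matrix $\Xi$ has $\ell_1$ norm at most one, then $\langle\Xi,W\rangle/s=\mathbf a^\top\mathbf x$ for a vector with $\|\mathbf a\|_\infty\le1$.

A codeword $\mathbf w$ defines an array $W^{\mathbf w}$ that equals $w_g$ on each group $g$. Let $\mathbf u_{\mathbf w}$ have the entry $1/s$ at $(i,\sigma)$ when $\sigma$ is row $i$ of $W^{\mathbf w}$, and zero elsewhere. This point is $s$-sparse with $\ell_1$ norm one. Its masses equal one, and its array is $W^{\mathbf w}$.

For a group $g$, let $\bar W_g$ be the mean of its entries in $W$, and let $E_g=\sum_{(i,l)\in g}(W_{il}-\bar W_g)^2$. Write $g(i,l)$ for the group of a cell. Fix one representative cell in each group, with entry $W_g$. For a check $A$, put $D_A=\sum_{g\in A}W_g-\Sigma_A$. Define

$$Q=\sum_i(\omega_i-1)^2+\frac1q\sum_gE_g+\frac1q\sum_AD_A^2,\tag{12}$$

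which vanishes at every $\mathbf u_{\mathbf w}$.

Two checks *conflict* if they have representatives in a common row. Each check conflicts with fewer than $16bq$ others, so we can color the checks with $16bq$ colors such that conflicting checks get different colors.

Let $p\in(0,1/16]$, $\varepsilon\in(0,1]$ and $p'=p(1-\varepsilon)$. Below, $l$ is a uniform column and the $\zeta$'s are independent fair signs. The law $P_{\mathbf w}$ of an example $(\mathbf a,y)$ is the following mixture.

1. With probability $p$, take $\mathbf a^\top\mathbf x=\frac1s\sum_i\zeta_iW_{il}$, and let $y$ be a sign with mean $\varepsilon\,\mathbf a^\top\mathbf u_{\mathbf w}$.
2. With probability $1/4$, take $\mathbf a^\top\mathbf x-y=\frac1{2s}\sum_i\zeta_i(\omega_i-1-16p')$.
3. With probability $1/4$, take $\mathbf a^\top\mathbf x=\frac1{2s}\sum_i\zeta_i(W_{il}-\bar W_{g(i,l)})$ and $y=0$.
4. With probability $1/4$, draw a uniform color and take $\mathbf a^\top\mathbf x-y=\frac1{bs}\sum_A\zeta_AD_A$, summed over the checks of that color.
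5. With probability $1/8$, take $\mathbf a=\frac12\mathbf 1$ and $y=\frac12+8\lambda$.
6. Otherwise, take $\mathbf a=\mathbf 0$ and $y=0$.

All cases have $\|\mathbf a\|_\infty\le1$ and $|y|\le1$. In case 4, this follows from the coloring and from $y=\mathbf a^\top\mathbf u_{\mathbf w}$. Only the labels in case 1 depend on $\mathbf w$.

We now compute $s^2(F(\mathbf x)-F(\mathbf u_{\mathbf w}))$ under $P_{\mathbf w}$. Case 1 contributes

$$\frac{p'}q\sum_{i,l}(W_{il}^2-1)+\frac{p\varepsilon}q\|W-W^{\mathbf w}\|_F^2.$$

Cases 2, 3 and 4 contribute, respectively,

$$\frac1{16}\sum_i(\omega_i-1)^2-2p'\sum_i(\omega_i-1),\qquad\frac1{16q}\sum_gE_g,\qquad\frac1{64b^3q}\sum_AD_A^2.$$

Case 5 contributes at least $-s^2\lambda(\mathbf 1^\top\mathbf x-1)$, and the regularizer contributes $s^2\lambda(\|\mathbf x\|_1-1)$. Their sum is nonnegative. With $c_1=1/(64b^3)$, we conclude that

$$s^2\big(F(\mathbf x)-F(\mathbf u_{\mathbf w})\big)\ge\frac{p\varepsilon}q\|W-W^{\mathbf w}\|_F^2+c_1Q-p'Z,\qquad Z:=\frac1q\sum_{i,l}(2\omega_i-1-W_{il}^2).\tag{13}$$

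**Step 3: sparse vectors cannot hedge.** The quantity $Z$ is the gain from hedging between codewords. The midpoint of two planted points has $Q=0$ and $Z=\Omega(s)$. The next lemma shows that a $k$-sparse vector must pay for any such gain.

**Lemma 5.** *There is an absolute constant $C_1$ such that every $k$-sparse $\mathbf x\in\mathbb R^d$ satisfies $Z\le C_1\sqrt{(m+Q)\,Q\,s/n}$.*

**Proof.** Let $I$ be the set of rows $i$ with at least two nonzero entries $x_{i,\sigma}$, and call the other rows *pure*. Since $|I|\le k/2$, at least $j/2$ rows are pure. If $e_0$ rows have no nonzero entry, then $k\ge s-e_0+|I|$. Each such row adds one to $Q$, so

$$|I|\le m+Q.\tag{14}$$

A pure row has $|W_{il}|=|\omega_i|$ for all $l$, and so contributes $-(\omega_i-1)^2\le0$ to $Z$. Let $\delta(y)$ be the distance from $y$ to the odd integers. Since $1-y^2\le2\delta(y)$, we get

$$Z\le2\sqrt{|I|Q}+\frac2q\sum_{i\in I}\sum_l\delta(W_{il}).\tag{15}$$

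Write each $W_g$ as an odd integer plus a remainder $\rho_g\in[-1,1]$. Two entries of a group $g$ differ by at most $\sqrt{2E_g}$, so

$$\delta(W_{il})\le|\rho_g|+\sqrt{2E_g}\qquad\text{for }(i,l)\in g.\tag{16}$$

Let $U$ be the set of groups that meet no pure row. By (D1), $|U|\le\kappa N$. Counting the cells in the rows of $I$ also gives $|U|\le2nq|I|/s$.

A group $g\notin U$ meets a pure row $i$, which implies $|\rho_g|\le|\omega_i-1|+\sqrt{2E_g}$. Each row meets $q$ groups, so

$$\sum_{g\notin U}\rho_g^2\le4qQ.\tag{17}$$

We control the groups in $U$ through the checks. Let $d_A$ be the distance from $\sum_{g\in A\cap U}\rho_g$ to the even integers. Because $\Sigma_A$ is a sum of $|A|$ odd integers, $D_A-\sum_{g\in A}\rho_g$ is even. Hence $d_A\le|D_A|+\sum_{g\in A\setminus U}|\rho_g|$. By (12), (17) and (D2), this gives $\sum_Ad_A^2=O(qQ)$. At most $16|U|$ of the $d_A$ are nonzero, so

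$$\sum_Ad_A=O\big(\sqrt{|U|qQ}\big).\tag{18}$$

For a lower bound, we run the expander argument of Berinde et al. [21] modulo two. Order $U$ by decreasing $|\rho_g|$, and say that $g$ *leads* $A$ if it is the first element of $A\cap U$. In that case, $d_A$ is at least $|\rho_g|$ minus the sum of $|\rho_{g'}|$ over the other $g'\in A\cap U$. If $g$ leads $n_g$ checks, it follows that

$$\sum_Ad_A\ge\sum_{g\in U}(2n_g-16)|\rho_g|.$$

By (D2), the first $i$ of the numbers $n_g$ sum to at least $12i$, for every $i\le|U|$. Summation by parts gives $\sum_Ad_A\ge8\sum_{g\in U}|\rho_g|$. With (18), we obtain

$$\sum_{g\in U}|\rho_g|=O\big(q\sqrt{|I|Qn/s}\big).$$

Finally, put $e_g=\sqrt{2E_g}+|\rho_g|\,\mathbb I\{g\notin U\}$. By (12) and (17), $\sum_ge_g^2=O(qQ)$. Each group has at most $2s/n$ cells, so (16) and the Cauchy–Schwarz inequality give

$$\sum_{i\in I}\sum_l\delta(W_{il})\le\frac{2s}n\sum_{g\in U}|\rho_g|+\Big(q|I|\cdot\frac{2s}n\sum_ge_g^2\Big)^{1/2}=O\big(q\sqrt{|I|Qs/n}\big).$$

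Substituting this into (15) and using (14) proves the lemma. ∎

**Step 4: the codeword cannot be identified.** Assume $T\ge s^2q$. For a small absolute constant $c_2>0$, set

$$\tau=\min\Big\{1,\Big(\frac{s^4q}{m^2T}\Big)^{1/3}\Big\},\qquad p=\frac{c_2\tau n}s,\qquad\varepsilon=s\sqrt{\frac q{\tau T}},$$

with $\tau=1$ if $m=0$. Since $m\le s$, we have $\tau T\ge s^2q$, and so $\varepsilon\le1$.

Take $c_2\le\min\{1/16,\,c_1/(2C_1)\}$. Then $pC_1\sqrt{s/n}\le c_1/2$, and Lemma 5 gives

$$c_1Q-p'Z\ge\frac{c_1}2Q-pC_1\sqrt{\frac{msQ}n}\ge-\frac{C_2p^2ms}n,\qquad C_2=\frac{C_1^2}{2c_1}.\tag{19}$$

Draw $\mathbf w$ uniformly from $\mathcal C$. As the reference law, make the labels in case 1 fair signs. The divergence of $P_{\mathbf w}$ from it is at most $p\varepsilon^2/s$. Hence $T$ examples carry information

$$\mathcal I\le Tp\varepsilon^2/s=c_2N\le0.4\ln|\mathcal C|.$$

Since $h_2(0.1)<0.5\ln2\le0.5\ln|\mathcal C|$, Fano's inequality shows that every estimator of $\mathbf w$ errs with probability at least $0.1$.

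By (D3), the arrays of distinct codewords have squared distance at least $2\kappa qs$. Let $\mathbf x$ be any $k$-sparse estimator based on at most $T$ examples. Decoding its array to the nearest $W^{\mathbf w'}$ shows that $\mathbb E\|W-W^{\mathbf w}\|_F^2\ge\kappa qs/20$. By (13) and (19),

$$\mathbb E[F(\mathbf x)-F(\mathbf u_{\mathbf w})]\ge\frac{\kappa p\varepsilon}{20s}-\frac{C_2p^2m}{ns}=\frac ns\left(\frac{\kappa c_2}{20}\sqrt{\frac{\tau q}T}-C_2c_2^2\,\frac{\tau^2m}{s^2}\right).$$

The choice of $\tau$ ensures $\tau^2m/s^2\le\sqrt{\tau q/T}$. Requiring also $c_2\le\kappa/(40C_2)$, we obtain

$$\mathbb E[F(\mathbf x)-F(\mathbf u_{\mathbf w})]=\Omega\Big(\frac ns\sqrt{\frac{\tau q}T}\Big)=\Omega\Big(\frac nj\cdot\frac{\Gamma_s(q)}T\Big).\tag{20}$$

The design of Lemma 4 has $q\le2\ln d$, so (6) implies $T\ge s^2q$. Then (11) and (20) give regret $\Omega(\Gamma_s(\ln d))$. Under the conditions of part (ii), the $(1,1)$-design gives regret $\Omega(\Gamma_s(1)/j)$.

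**Step 5: the logarithmic term.** This step adapts standard lower bounds [22,23] to the regularizer, and it holds for every $k$. Let $\mathbf u\ge\mathbf 0$ with $\|\mathbf u\|_1\le1/2$. With probability $1/2$, let $\mathbf a$ be a uniform sign vector and $y$ a sign with mean $\mathbf a^\top\mathbf u$. Otherwise, let $\mathbf a=\mathbf 1$ and let $y$ be a sign with mean $\mathbf 1^\top\mathbf u+\lambda$. Then

$$F(\mathbf x)-F(\mathbf u)=\tfrac12\|\mathbf x-\mathbf u\|_2^2+\tfrac12\big(\mathbf 1^\top(\mathbf x-\mathbf u)\big)^2+\lambda\big(\|\mathbf x\|_1-\mathbf 1^\top\mathbf x\big)\ge\tfrac12\|\mathbf x-\mathbf u\|_2^2.$$

First assume (6). Take $s$ disjoint blocks of $M=\lfloor d/s\rfloor\ge\max\{16,\sqrt d\}$ coordinates. In each block, put one entry $\varepsilon/s$ at an independent uniform position, where now $\varepsilon^2=s^2\ln M/(4T)\le1/8$. The examples carry information at most $T\varepsilon^2/s=(s\ln M)/4$. By independence, this also bounds the sum of the information about the individual positions.

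Estimate each position by the largest entry of $\mathbf x$ in its block. By Fano's inequality, at least $s/2$ of these estimates are wrong in expectation. Each error adds at least $\varepsilon^2/(2s^2)$ to $\|\mathbf x-\mathbf u\|_2^2$. Thus every estimator based on at most $T$ examples has

$$\mathbb E[F(\mathbf x)-F(\mathbf u)]\ge\frac{s\ln M}{32T}=\Omega\Big(\frac{s\ln d}T\Big).\tag{21}$$

Next, without assuming (6), draw $u_1,\dots,u_s$ independently from the density $4s\sin^2(2\pi su)$ on $[0,1/(2s)]$, and set the other coordinates to zero. This prior has Fisher information $16\pi^2s^2\le160s^2$. Given the other coordinates, one example has Fisher information at most $1/(1-(9/16)^2)<2$ about $u_i$.

For a smooth prior that vanishes at its endpoints, the van Trees inequality [24] bounds the Bayes squared error below by the reciprocal of the sum of the prior and sample informations. Hence

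$$\mathbb E(x_{t,i}-u_i)^2\ge\frac1{2(t-1)+160s^2}.$$

Summing over $i\le s$ and $t\le T$ gives regret $\Omega(s\ln(1+T/s^2))$, which completes part (ii).

Under (6), we have $\ln(dT)\le2\ln d+\ln(1+T/s^2)$. The largest of the bounds from Steps 4 and 5 therefore proves part (i). ∎

### 4.4. Proof of Theorem 4

Step 5 with $\lambda=0$ gives $\Omega(s\ln(dT))$ on $\mathcal K=\mathcal B$. It remains to force $\Omega(\Psi_s(\ln d))$ when $k<2s$, since we may then take the domain with the larger bound.

Choose a prime $p\in[d/(4s),d/s]$. By (6), $p>s$ and $p\ge\sqrt d$. Index $sp$ of the coordinates by $[s]\times\mathbb F_p$. For each polynomial $\phi$ over $\mathbb F_p$ of degree less than $\lceil j/2\rceil$, let $\mathbf u_\phi$ equal $1/s$ on $S_\phi=\{(i,\phi(i)):i\in[s]\}$ and zero elsewhere. There are $M=p^{\lceil j/2\rceil}\ge d^{j/4}$ such points, and any two supports share fewer than $j/2$ coordinates.

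Let $\mathcal K$ be their convex hull. A convex combination with two positive weights has more than $2s-j=k$ nonzero entries. So the learner must play one of the points $\mathbf u_\phi$.

For a set $A$ of polynomials, define

$$\varphi_A(\mathbf x)=\max\Big\{0,\ \max_{\phi\in A}\Big(2\sum_{i\in S_\phi}x_i-1\Big)\Big\}.$$

This function is convex and 2-Lipschitz, with values in $[0,1]$ on $\mathcal K$. Since $e^{-y^2/8}$ is concave and nonincreasing on $[0,1]$, the loss $\varphi_A^2$ satisfies Assumption 1 with $\alpha=1/8$ and $G=4$. At $\mathbf u_\phi$, it equals one if $\phi\in A$ and zero otherwise.

We finish with the usual lower bound for experts. Let $n=\lfloor\log_2M\rfloor$, so that $n=\Omega(j\ln d)$ and $n\le T$. Label the polynomials by $n$-bit strings, using every string. Form $n$ blocks of $\lfloor T/n\rfloor$ rounds, and give zero loss in any remaining rounds. In each round of block $i$, toss a fair coin and let $A$ consist of the polynomials whose $i$-th bit equals it.

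The learner pays $1/2$ in expectation in each such round. By Khintchine's inequality, the better value of bit $i$ pays $\Omega(\sqrt{T/n})$ less over block $i$ in expectation. The expected regret is therefore $\Omega(\sqrt{nT})=\Omega(\Psi_s(\ln d))$. ∎

### 4.5. Proof of Theorem 5

Since $\mathbf x_t$ is independent of $\xi_t$, every $s$-sparse $\mathbf u\in\mathcal K$ satisfies $\mathbb EF(\hat{\mathbf x})-F(\mathbf u)\le\mathbb ER_T(s)/T$. This proves the first claim.

For the second, (20) and (21) apply to all $k$-sparse estimators. With Lemma 4, they give excess risk $\Omega((s\ln d+\Gamma_s(\ln d))/T)$. The upper bound has one further term, $s\ln T/T$. For $k<2s$ we have $\Gamma_s(\ln d)\ge T^{1/3}/s$, so

$$s\ln T=3s\ln(T^{1/3}/s^2)+6s\ln s\le3\Gamma_s(\ln d)+3s\ln d.$$

Hence the two bounds match. ∎

## 5. Conclusions

We have determined the regret caused by a hard sparsity budget, up to constant factors, for high dimensions and long horizons. For the online lasso with a small weight, one spare coordinate improves $\sqrt T$ to $T^{1/3}$ when $s\ge2$, and logarithmic regret requires twice the comparator's sparsity. In the worst case over convex domains and Lipschitz exp-concave losses, the rate remains $\sqrt T$ for every budget below $2s$. Not knowing $s$ costs at most logarithmic factors.

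Three questions remain open. The first is the sharp dependence on $s$ and $k$ when $d$ is comparable to $s$. The second is whether the extra logarithms in Theorem 2 are necessary. The third is which conditions on the features allow these rates in polynomial time.
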